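# AGAINST THE ODDS: MEMORY RAISES WIDTH TO A POWER IN COUPLED MUON UPDATES

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Muon layer fluctuates around a minimum, the surrounding parameters receive random curvature gradients, and normalizing them can produce a drift that follows no scalar objective. Averaging $m$ samples at width $n$ acts like width $mn$, which suggests that memory and width are interchangeable. We determine what the best linear memory achieves. For polar, sign, and normalized updates with nonnegative weights, the optimal worst-case distance from the averaged drift to a preconditioned gradient field is $\Theta((mn)^{-1/2})$. With signed weights that multiply the gradient variance by at most $\gamma$, it is $(2n)^{-\Theta((\gamma m^2)^{1/3})}$ up to constant factors, uniformly in $n$, $m$, and $(1+\varepsilon)/m\le\gamma\le m$. Thus any fixed relative excess over the variance of plain averaging moves memory into the exponent. For fixed odd $m$ and a sufficient variance budget, the exact rate is $n^{-m/2}$. For Newton–Schulz updates, the same rates govern the force that remains where the mean gradient vanishes.

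## 1 Introduction

A matrix layer trained with noise keeps moving near its minimum, and this motion sends gradients to the parameters that control its curvature. If those parameters follow gradient descent and the noise is isotropic, their mean motion decreases the log determinant of the curvature (Li et al., 2022). Muon first filters its gradients through momentum and then applies a nonlinear spectral map (Jordan et al., 2024), so its mean motion depends on their whole distribution.

*After the Fact* (Anonymous, 2026) shows that this dependence can destroy a scalar curvature objective, through an obstruction of order $1/n$ at width $n$. Its authors observe that averaging $m$ independent samples reduces the obstruction to order $1/(mn)$, and they propose to regard width and memory as interchangeable. The two resources differ in one respect, however. The loss adds the columns of a layer with equal weights, while an optimizer chooses the weights of its past gradients.

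We ask how much width $m$ remembered gradients are worth when those weights are chosen optimally. For nonnegative weights the answer is a factor of order $m$. For signed weights, the width is raised to a power of order $(\gamma m^2)^{1/3}$, where $\gamma$ bounds the noise gain of the filter. We construct filters that attain this power and prove that no filter exceeds it by more than a constant factor.

The reason is that symmetric gradient fluctuations only change the metric in which a monotone update descends. The part of the drift that no metric can explain comes from odd cumulants, and signed weights can cancel these while preserving the mean.

## 2 Preliminaries

### 2.1 Gaussian Equilibrium

Following Anonymous (2026), we couple a fast matrix $E\in\mathbb R^{k\times n}$ to slow coordinates $y\in\mathbb R^d$ through the loss $\frac12\operatorname{tr}(E^\top C(y)E)$, with isotropic Gaussian noise in the gradient of $E$. A *landscape* is a smooth positive definite $C(y)$ of any size $k$, with period $2\pi$ in each coordinate. Periodicity lets us discuss global objectives on a compact parameter space.

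At frozen $y$, the rescaled fast Muon state is modeled by
$$
dX_u=-C(y)X_u\,du+\sqrt2\,dB_u, \tag{1}
$$
in suitable units. Anonymous (2026) derives this diffusion for four rows, and we adopt it as the model for every $k$. In equilibrium $X=C^{-1/2}Z$ with $Z$ standard Gaussian, so the slow gradient has coordinates
$$
g_a(X)=\tfrac12\operatorname{tr}(Z^\top A_aZ),\qquad A_a=C^{-1/2}(\partial_aC)C^{-1/2}. \tag{2}
$$
Its mean is $\bar g=\frac n2\nabla\log\det C$.

### 2.2 Filtered Updates

For $w\in\mathbb R^m$, write $p_l(w)=\sum_jw_j^l$. A *filter* is a vector with $p_1(w)=1$, and its entries are its *taps*. On independent samples, a filter preserves $\bar g$ and multiplies the covariance by its *noise gain* $p_2(w)\ge1/m$.

A *receiving rule* is a bounded, measurable, odd map $\psi:\mathbb R^d\to\mathbb R^d$ with $\psi(cg)=\psi(g)$ for $c>0$ and $\psi(e_1)\ne0$. When $y$ is a vectorized matrix, this includes Muon's five-step Newton–Schulz map (NS5). The rule is *monotone* if $\langle\psi(g)-\psi(g'),g-g'\rangle\ge0$ for all $g,g'$. The polar factor, the entrywise sign, and $g/|g|$ are monotone, since each is a subgradient of a norm.

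For independent equilibrium samples $X_j$, the averaged force and slow flow are
$$
F(y)=\mathbb E\,\psi\Big(\sum_{j=1}^mw_jg(X_j)\Big),\qquad \dot y=-F(y). \tag{3}
$$
Throughout, $c$ and $K$ denote positive constants that may change between lines. They may depend on $d$ and $\psi$, and any further dependence is indicated.

## 3 Curvature Objectives

### 3.1 Changing the Geometry

An obstruction in one metric need not exclude an objective in another. Take the Gaussian example of Anonymous (2026), where $C$ itself is the parameter, $H=XX^\top$, and the force is $F_2=\mathbb E[H^2/\operatorname{tr}H^2]$. For
$$
V(C)=-\tfrac12\mathbb E\log\operatorname{tr}\big[(Z^\top C^{-1}Z)^2\big],
$$
differentiation gives $\nabla V=C^{-1/2}F_2C^{-1/2}$. Sign symmetry in an eigenbasis makes $F_2$ commute with $C$, so $F_2=\frac12(C\nabla V+\nabla V\,C)$. This force is therefore an exact Bures–Wasserstein gradient at every width.

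We accordingly allow every metric, and define the *defect* of a filter by
$$
D_n(w)=\sup_C\ \inf_{V,M}\ \sup_y\,|F(y)-M(y)\nabla V(y)|. \tag{4}
$$
Here $V$ ranges over periodic $C^1$ functions, and $M$ over all fields of symmetric positive definite matrices. We also use a local quantity, the *residual*
$$
R_n(w)=\sup\{|F(y)|:\ C\text{ is a landscape and }\nabla\log\det C(y)=0\}. \tag{5}
$$
It measures the force left at points where gradient descent would stop on average. **In every statement below, $\mathcal D_n$ may be read as $R_n$ for any receiving rule, and also as $D_n$ for any monotone rule.**

### 3.2 Rotating Minima

Both quantities detect persistent motion that no objective explains. Appendix C constructs a $3\times3$ curvature that rotates rigidly with $y_1$, so all its minima have the same Hessian spectrum. Its gradient is proportional to $2\chi-\chi'-\chi''$, for independent $\chi^2_n$ variables. This has mean zero, but at $n=2$ it is positive with probability $4/9$. A polar update without memory then circles the minima forever at speed $1/9$ under (3). We call this landscape a *rotor*.

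## 4 Memory and Width

### 4.1 Positive Memory

Nonnegative weights cannot cancel the skewness of a rotor. For all $m,n\ge1$,
$$
c\,(mn)^{-1/2}\le\inf_{w\ge0}\mathcal D_n(w)\le K\,(mn)^{-1/2}, \tag{6}
$$
and plain averaging attains the upper bound. Within this class, which contains every normalized truncation of ordinary momentum, width and memory are indeed interchangeable.

### 4.2 Signed Memory

Our main result concerns filters of either sign. Fix $\varepsilon>0$. There are $c,K$, depending also on $\varepsilon$, such that for all $m,n\ge1$ and $(1+\varepsilon)/m\le\gamma\le m$,
$$
\boxed{\;c\,(2n)^{-K(\gamma m^2)^{1/3}}\ \le\ \inf_{p_2(w)\le\gamma}\mathcal D_n(w)\ \le\ K\,(2n)^{-c(\gamma m^2)^{1/3}}.\;} \tag{7}
$$
One filter attains the upper bound for every width, landscape, and receiving rule, and the objective in (4) can always be $\log\det C$. The lower bound also covers filters tuned to the width and the rule.

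At $\gamma=1/m$, plain averaging is the only filter. With one percent more variance, the optimal error becomes $(2n)^{-\Theta(m^{1/3})}$. With the variance of a single sample, it becomes $(2n)^{-\Theta(m^{2/3})}$. Both statements hold even at width one.

A rough count explains the cube root. Cancelling $r$ odd cumulants takes about $r$ alternating taps. If these have size $W$, they resolve the weights only down to the scale $W/r$, so the bulk of the taps must lie below that scale. Since the weights sum to one, $W$ is at least about $r/m$. The alternating taps then cost variance $rW^2\approx r^3/m^2$. Appendix B builds such a filter, and Appendix D proves that no other scheme, including approximate cancellation, does better.

### 4.3 Short Memory

For fixed $m$ we can identify the exponent exactly. Let $m_*$ be the largest odd integer at most $m$. There is a finite $\gamma_m$ such that, for each fixed $\gamma\ge\gamma_m$ and all $n$,
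$$
c\,n^{-m_*/2}\le\inf_{p_2(w)\le\gamma}\mathcal D_n(w)\le K\,n^{-m_*/2}, \tag{8}
$$
with constants depending also on $m$ and $\gamma$. By comparison with (6), an odd number $m$ of samples turns width $n$ into width $n^m$, while a further sample leaves the exponent unchanged. For $m=3$, the filter $(1,-2^{1/3},1)/(2-2^{1/3})$ attains the rate.

### 4.4 Correlated Samples

Samples from a single trajectory of (1) are correlated, and the relevant cost is the length of the remembered window. For $C\succeq I$, every nonnegative filter needs a window of length at least $c/(n\delta^2)-1$ to guarantee error $\delta$. A signed filter with spaced taps and $p_2\le1$ needs only $O(\log^{5/2}(1/\delta))$ at fixed $k$ and $n$ (Theorem E.2).

## 5 Discussion

Our results separate two effects of covariance fluctuations. The leading Frobenius obstruction of Anonymous (2026) comes from second moments, and no filter has a smaller noise gain than plain averaging. Their $1/(mn)$ estimate is therefore consistent with (7). The obstruction that survives every change of metric comes from odd cumulants, and for it the shape of the memory matters far more than its variance.

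All our statements concern the averaged force at frozen curvature. We do not derive that reduction from the discrete iteration with delayed taps, and we report no training experiments. The constants may grow with $d$, the two exponent constants in (7) are not matched, and the lower bounds in (7) and (8) allow arbitrarily many rows. For NS5, which is not monotone, the upper bounds cover the residual only. We also restrict memory to a linear filter before normalization, which excludes schemes such as error feedback (Karimireddy et al., 2019).

## 6 Related Work

The coupled model and the proposed equivalence of width and memory come from Anonymous (2026). Slow motion among minima has been analyzed for SGD (Damian et al., 2021; Li et al., 2022) and Adam (Li et al., 2025). The SGD analyses include cycling examples driven by state-dependent anisotropic noise, whereas our rotors have isotropic noise and are driven by normalization.

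Skewed noise is a known source of bias for sign methods (Karimireddy et al., 2019), and Li & Tan (2026) discuss a Muon example due to Do, Dereich, and Jentzen. Chen et al. (2020) reduce the gap between median and mean by injecting symmetric noise, with a gain polynomial in the added variance. For Muon, Xie (2026) studies linear filters under Gaussian gradient noise, and Hu et al. (2026) report that the shape of the memory kernel affects training. In probability, signed weights improve the Berry–Esseen rate to order $1/m$ (Klartag & Sodin, 2012), and random weights reduce the skewness of pivots (Nasari, 2016). We seek symmetry rather than normality while preserving the mean, and obtain a superpolynomial rate with a matching lower bound.

The algebra behind (8) is classical. Vanishing odd power sums and the three-tap filter appear in composition integrators (Suzuki, 1990; Yoshida, 1990). The tap count in Lemma B.2 is a case of the real-pole order barrier of Nørsett & Wolfbrandt (1977), and Lemma B.1 belongs to Markov's moment problem (Krein & Nudelman, 1977; see also Hobby & Rice, 1965). We include short proofs of both lemmas. To our knowledge, the variance-constrained construction, its converse, and the resulting laws for the drift are new.

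## 7 Conclusion

Width and memory enter through their product when momentum has nonnegative weights. With signed weights, $m$ samples at noise gain $\gamma$ raise the effective width to a power of order $(\gamma m^2)^{1/3}$. No finite filter restores a scalar objective exactly on all landscapes, and (7) describes how close the best one comes.

# Appendix

## A Gradient Symmetry

Let $\zeta=\sum_jw_j(g(X_j)-\bar g)$. Define $\mathcal A_n(w)$ as the supremum, over landscapes and points, of the total variation distance between $\zeta$ and $-\zeta$. This makes sense for every nonzero $w$ and is unchanged when $w$ is rescaled.

### A.1 Symmetrized Force

**Lemma A.1 (Symmetry gives an objective).** *Every filter satisfies $\mathcal D_n(w)\le\|\psi\|_\infty\,\mathcal A_n(w)$.*

*Proof.* Put $G=\frac12\mathbb E[\psi(\bar g+\zeta)+\psi(\bar g-\zeta)]$. Then $|F-G|\le\|\psi\|_\infty\mathcal A_n(w)$. Oddness gives $G=0$ where $\bar g=0$, which bounds $R_n$.

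If $\psi$ is monotone, then
$$
\langle G,\bar g\rangle=\tfrac14\mathbb E\langle\psi(\zeta+\bar g)-\psi(\zeta-\bar g),\,2\bar g\rangle\ge0.
$$
For $\delta>0$, put $h=G+\delta\bar g$. Where $\bar g\ne0$, the matrix
$$
M=\frac{hh^\top}{\langle h,\bar g\rangle}+I-\frac{\bar g\bar g^\top}{|\bar g|^2}
$$
is positive definite and satisfies $M\bar g=h$. Elsewhere take $M=I$. Using $V=\frac n2\log\det C$ and letting $\delta\downarrow0$ bounds $D_n$. □

### A.2 Fourier Bounds

**Lemma A.2 (Cancellation gives symmetry).** *Let $u\in[-1,1]^m$ and $S=np_2(u)\ge1$. Let $s\ge3$ be odd, and suppose $p_l(u)=0$ for all odd $l$ with $3\le l<s$. Then, for $0<\eta\le1/2$,*
$$
\mathcal A_n(u)\le K_sS^{1-s/2},\qquad \mathcal A_n(u)\le K\big(Ss^d\eta^s+e^{-c\eta^2S}\big). \tag{9}
$$
*Here $c,K$ depend only on $d$, and $K_s$ only on $d$ and $s$.*

*Proof.* If all $A_a$ vanish, then $\zeta=0$. Otherwise choose a Frobenius orthonormal basis $B_1,\dots,B_{d'}$ of their span, and write $B(t)=\sum_at_aB_a$. The centered gradient is a linear image of the vector
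$$
\zeta'_a=\frac1{2\sqrt S}\sum_ju_j\big[\operatorname{tr}(Z_j^\top B_aZ_j)-n\operatorname{tr}B_a\big],
$$
so it suffices to compare $\zeta'$ with $-\zeta'$. Its characteristic function is $e^{\ell(x)}$, where
$$
\ell(x)=n\sum_jL(u_jx/\sqrt S),\qquad L(t)=-\tfrac12\operatorname{tr}\big[\log(I-iB(t))+iB(t)\big].
$$

The squared eigenvalues of $B(t)$ sum to $|t|^2$, so $\operatorname{Re}L(t)\le-\frac14\log(1+|t|^2)$. Concavity of the logarithm and $u_j^2\le1$ give
$$
|e^{\ell(x)}|\le(1+|x|^2/S)^{-S/4}.
$$
For $l\ge2$, the $l$th derivative of $L$ in direction $h$ is
$$
\tfrac12(l-1)!\,i^l\operatorname{tr}\big[\big((I-iB(t))^{-1}B(h)\big)^l\big].
$$
The resolvent has operator norm at most one, so this has modulus at most $(l-1)!\,|h|^l$. Since $\nabla L(0)=0$, all derivatives of $\ell$ of orders $1$ through $d$ are bounded by $K(1+|x|)$.

For $|x|<\sqrt S$, the phase $\theta=\operatorname{Im}\ell$ has the expansion
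$$
\theta(x)=\frac n2\sum_{l\ge s,\ l\text{ odd}}\frac{(-1)^{(l-1)/2}}{l}\,p_l(u)\,S^{-l/2}\operatorname{tr}B(x)^l.
$$
Put $\lambda(x)=(1+|x|)/\sqrt S$. We have $n|p_l(u)|\le S$, and derivatives of $\operatorname{tr}B(x)^l$ of order at most $d$ are bounded by $l^d(1+|x|)^l$. Where $\lambda\le1/2$, the phase and its derivatives through order $d$ are therefore bounded by $KSs^d\lambda^s$.

Every term in a derivative of $\operatorname{Im}e^\ell=e^{\operatorname{Re}\ell}\sin\theta$ contains either $\sin\theta$ or a derivative of $\theta$. Hence, for $0\le j\le d$,
$$
|\nabla^j\operatorname{Im}e^{\ell(x)}|\le K\frac{(1+|x|)^d}{(1+|x|^2/S)^{S/4}}\times
\begin{cases}Ss^d\lambda(x)^s&\text{if }\lambda(x)\le1/2,\\ 1&\text{for all }x.\end{cases} \tag{10}
$$
For large $S$, the vector $\zeta'$ has a density $\pi$. Cauchy–Schwarz with the weight $(1+|z|)^d$ and Plancherel's identity give
$$
\int|\pi(z)-\pi(-z)|\,dz\le K\|\operatorname{Im}e^\ell\|_{H^d}.
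$$
The function $(1+|x|^2/S)^{-S/8}$ decreases with $S$. Its product with any fixed power of $1+|x|$ thus has bounded $L^2$ norm for large $S$.

For the first bound in (9), use $1\le2^sS\lambda^s$ where $\lambda>1/2$, and integrate (10). For the second, split the integral at $\lambda=\eta$. If $\eta^2S\ge4$, the outer region has $|x|\ge\eta\sqrt S/2$, and there $(1+|x|^2/S)^{-S/8}\le e^{-c\eta^2S}$. Bounded values of $S$ in the first bound, and of $\eta^2S$ in the second, are covered by $\mathcal A_n\le1$. □

## B Cancelling Filters

### B.1 Counting Functions

For $u\in\mathbb R^m$ and $x>0$, define $N_u(x)=\#\{j:u_j>x\}-\#\{j:u_j<-x\}$. Then
$$
p_{2j+1}(u)=(2j+1)\int_0^\infty N_u(x)\,x^{2j}\,dx. \tag{11}
$$
Conversely, every integer step function vanishing beyond $x=1$ equals some $N_u$ almost everywhere. Place a tap $x$ for each unit downward jump at $x$, and a tap $-x$ for each unit upward jump.

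**Lemma B.1 (Moment matching).** *Given $J$ distinct nonnegative integer exponents and a measurable $e:[0,1]\to[0,1]$, some $\{0,1\}$-valued function with at most $J$ jumps has the same $J$ moments as $e$.*

*Proof.* Add one further exponent. The moment vectors of all functions into $[0,1]$ form a compact convex subset of $\mathbb R^{J+1}$. Maximizing the new moment with the others fixed gives a boundary point. A supporting functional at that point is a nonzero polynomial $P$ with at most $J+1$ monomials, and the maximizer equals $\mathbf 1_{P>0}$ almost everywhere. By Descartes' rule, $P$ has at most $J$ positive roots. □

**Lemma B.2 (Shortest filters).** *A filter with $p_3=p_5=\dots=p_{2r+1}=0$ exists exactly when $m\ge2r+1$.*

*Proof.* The case $r=0$ is trivial. For $r\ge1$, such a filter has $N_w\ne0$ orthogonal to $x^2,\dots,x^{2r}$. If $N_w$ changed sign at fewer than $r$ points $x_i$, its integral against $x^2\prod_i(x^2-x_i^2)$ would be nonzero, a contradiction. An integer function with $r$ sign changes that eventually vanishes has variation at least $2r+1$, and each tap contributes at most one.

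Conversely, apply Lemma B.1 to $e=1/2$ with exponents $2,\dots,2r$. This yields a $\pm1$-valued function on $[0,1]$, with at most $r$ sign changes, whose corresponding moments vanish. It uses at most $2r+1$ taps. Its integral is nonzero, because orthogonality to $1,x^2,\dots,x^{2r}$ would force $r+1$ sign changes. Dividing the taps by their sum gives the filter. □

### B.2 Variance Control

**Proposition B.3 (Long filters).** *For each $\varepsilon>0$ there are $c_1,K_1>0$ with the following property. If $(1+\varepsilon)/m\le\gamma\le m$ and $r=\lfloor c_1(\gamma m^2)^{1/3}\rfloor\ge1$, then some $u\in[-1,1]^m$ satisfies*
$$
p_3(u)=p_5(u)=\dots=p_{2r+1}(u)=0,\qquad r\le p_2(u)\le K_1r,\qquad p_2(u)\le\gamma\,p_1(u)^2.
$$

*Proof.* In this proof $K$ is absolute. For a small $\delta\in(0,1/4)$, begin with $m_1=\lceil(1-\delta)m\rceil$ taps equal to $a=\delta/r$. We cancel their higher moments with a real function, and then round that function to integers.

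Choose a smooth even function $h$, supported in $[-2,2]$ and equal to one on $[-1,1]$. The de la Vallée Poussin type kernel
$$
\kappa(\alpha)=\frac2\pi\sum_{l\in\mathbb Z}h\Big(\frac l{r+1}\Big)e^{2il\alpha}
$$
satisfies $|\kappa^{(j)}(\alpha)|\le Kr^{j+1}(1+r|\alpha|)^{-4}$ for $j\le3$ and $|\alpha|\le3\pi/4$, by Poisson summation. For $x=\sin\alpha\in[0,1]$ and $z=\sin\beta\in[0,a]$, put
$$
\Lambda(z,x)=\frac{\cos\alpha}{2\cos^2\beta}\big[\kappa(\alpha-\beta)+\kappa(\alpha+\beta)\big].
$$
If $f$ is an even polynomial of degree at most $2r$, then $\cos^2\alpha\,f(\sin\alpha)$ is an even trigonometric polynomial of degree at most $r+1$ in $2\alpha$. Consequently $\int_0^1\Lambda(z,x)f(x)\,dx=f(z)$. The function
$$
N(x)=-m_1\int_0^a[\Lambda(z,x)-\Lambda(0,x)]\,dz
$$
therefore satisfies
$$
\int_0^1N\,dx=0,\qquad(2j+1)\int_0^1Nx^{2j}\,dx=-m_1a^{2j+1}\quad(1\le j\le r). \tag{12}
$$
Since $\Lambda$ is even in $\beta$ and $\beta\le2\delta/r$, Taylor's formula gives $|dN/d\alpha|\le Km_1a^3r^4(1+r\alpha)^{-4}$. Hence
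$$
\int|dN|\le K\delta^3m_1,\qquad\int x^2\,|dN|\le K\delta\,m_1a^2. \tag{13}
$$

As a trigonometric polynomial of degree at most $4r+5$ in $\alpha$, the function $N$ has at most $Kr$ monotone pieces, and $N(1)=0$. On each piece, the number of jumps of $\lfloor N\rfloor$ is at most $1+\int|dN|$. Their squared locations sum to at most $1+\int x^2|dN|$, because every jump except the last is followed on its right by a full unit of variation.

By Lemma B.1, replace $N-\lfloor N\rfloor$ with an indicator that has the same moments of orders $0,2,\dots,2r$ and at most $r+1$ jumps. The resulting integer function still satisfies (12). Collect its taps, the original $m_1$ taps, and $r$ pairs $(1,-1)$. By (11)–(13), the required odd power sums vanish and
$$
p_1=m_1a,\qquad r\le p_2\le(1+K\delta)m_1a^2+Kr.
$$
The number of taps is at most $(1-\delta+K\delta^3)m+Kr$, while
$$
\frac{p_2}{p_1^2}\le\frac{1+K\delta}{(1-\delta)m}+\frac{Kr^3}{\delta^2m^2}.
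$$

Choose $\delta$ so that $K\delta^3\le\delta/2$ and the first term above is at most $(1+\varepsilon/2)/m$. We have $r\le c_1m$ and $r^3\le c_1^3\gamma m^2$. A small $c_1$ therefore makes the number of taps at most $m$ and the ratio at most $\gamma$. Pad with zeros. Finally, $m\le\gamma m^2\le(2r/c_1)^3$ gives $m_1a^2\le8r/c_1^3$, so $p_2\le K_1r$. □

## C Rotor Landscapes

### C.1 Constant Force

For a filter $w$, put $u=w/\sqrt{p_2(w)}$. This normalization holds throughout Appendices C and D. With independent $\chi^2_n$ variables, define
$$
\xi=\frac1{2\sqrt n}\sum_ju_j(2\chi_j-\chi'_j-\chi''_j).
$$
It has mean zero and variance three.

**Lemma C.1 (Rotors).** *Let $\mu_1,\dots,\mu_J$ be nonzero, and let $\xi_l$ be independent copies of $\xi$. Some landscape with $3J$ rows, constant spectrum, and $C\succeq I$ has the constant force*
$$
F=\psi(e_1)\,\mathbb E\operatorname{sign}\sum_l\mu_l\xi_l.
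$$
*Both $R_n(w)$ and $D_n(w)$ are at least $|F|$.*

*Proof.* For one amplitude $\mu$ and $s>0$, take $C_0=\operatorname{diag}(\lambda_i)=\operatorname{diag}(1,e^s,e^{2s})$. Define a skew matrix by $\Omega_{ij}=\mu\sqrt{\lambda_i\lambda_j}/(\lambda_j-\lambda_i)$ for $i\ne j$, and set
$$
C(y)=e^{y_1\Omega}C_0e^{-y_1\Omega}.
$$
The squared angular frequency $\sum_{i<j}\Omega_{ij}^2$ decreases from infinity to zero as $s$ increases. Choose $s$ to make it one, so that $C$ is $2\pi$-periodic. This $s$ tends to zero with $\mu$.

At every $y$, the matrix $A_1$ in (2) is orthogonally similar to $\mu(\mathbf 1\mathbf 1^\top-I)$, with eigenvalues $\mu(2,-1,-1)$. The other $A_a$ vanish. A block diagonal sum of these landscapes gives the stated force. Every point is critical for $\log\det C$, and every periodic $V$ has a critical point, which proves both lower bounds. □

### C.2 Characteristic Function

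Since $(1-2ix)(1+ix)^2=1+3x^2+2ix^3$, the characteristic function of $\xi$ is
$$
\varphi(t)=Q(t/\sqrt n)^{-n/2},\qquad Q(t)=\prod_j(1+3u_j^2t^2+2iu_j^3t^3),
$$
with principal powers taken on each linear factor. On the real line, $|Q|\ge1$ and the argument of $Q$ is
$$
\Delta(t)=\sum_jq(u_jt),\qquad q(x)=2\arctan x-\arctan2x=\arctan\frac{2x^3}{1+3x^2}.
$$
Thus $\varphi=|\varphi|e^{-i\Phi}$ with $\Phi(t)=\frac n2\Delta(t/\sqrt n)$. From $p_2(u)=1$, we obtain for real $t$
$$
e^{-3t^2/2}\le|\varphi(t)|\le(1+3t^2)^{-1/2},\qquad|\Delta(t)|\le2|t|^3. \tag{14}
$$

Fourier inversion gives the mean sign of a variable with characteristic function $\phi$ as $\frac2\pi\int_0^\infty\operatorname{Im}\phi(t)\,dt/t$. Apply Lemma C.1 with one amplitude equal to $1$ and $J$ amplitudes equal to $\sigma/\sqrt{3J}$. As $J\to\infty$, the central limit theorem yields
$$
\mathcal D_n(w)\ge c\sup_{\sigma>0}|f(\sigma)|,\qquad f(\sigma)=\int_0^\infty\operatorname{Im}\varphi(t)\,e^{-\sigma^2t^2/2}\,\frac{dt}t. \tag{15}
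$$

### C.3 Positive Filters

**Lemma C.2 (Persistent skewness).** *There are five fixed amplitudes for which every filter $w\ge0$ has $|F|\ge c\sqrt{p_2(w)/n}$.*

*Proof.* Take amplitudes $(1,\sigma,-\sigma,\sigma,-\sigma)$ with $\sigma\ge1$. The mean sign is $-2I/\pi$, where
$$
I=\int_0^\infty|\varphi(t)|\,|\varphi(\sigma t)|^4\sin\Phi(t)\,\frac{dt}t.
$$
Let $b=p_3(u)/\sqrt n\le1$. We have $0\le q(x)\le2x^3$ for $x\ge0$, and $q(x)\ge x^3/4$ on $[0,1]$. Hence $|\sin\Phi(t)|\le bt^3$ for $t\ge0$, and $\sin\Phi(t)\ge bt^3/16$ on $[0,1]$.

By (14), the interval $[0,1/\sigma]$ contributes at least $cb\sigma^{-3}$. The interval $[1/\sigma,1]$ contributes a nonnegative amount, and the rest contributes at least $-b\sigma^{-4}$. A large absolute $\sigma$ gives $I\ge cb$. Finally, Cauchy–Schwarz gives $p_3(w)p_1(w)\ge p_2(w)^2$, so $b\ge\sqrt{p_2(w)/n}$. □

## D Cancellation Barrier

We first show that a small force makes the characteristic function almost real. We then show that a short filter of small variance cannot achieve this. All constants in this appendix are absolute.

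### D.1 Stable Inversion

**Lemma D.1 (From force to phase).** *There is $\vartheta>0$ such that $\sup_{t\in\mathbb R}|\operatorname{Im}\varphi(t)|\le K\big(\sup_{\sigma>0}|f(\sigma)|\big)^\vartheta$.*

*Proof.* For some $\alpha\in(0,\pi/8)$,
$$
|1+3x^2+2ix^3|\ge1+|x|^2\quad\text{whenever }|\arg x|\le\alpha\text{ or }|\arg(-x)|\le\alpha.
$$
Near zero this follows by taking real parts, and for $|x|\ge3$ the cubic term dominates. In between, the inequality is strict on the real axis and extends by compactness.

The function $\varphi$ is holomorphic off the imaginary axis, and in this double sector it satisfies $|\varphi(t)|\le(1+|t|^2)^{-1/2}$. Also $|\log\varphi(t)|\le K|t|^2$ for $|t|\le1/4$. Put $h(t)=(\varphi(t)-\varphi(-t))/(2i)$, which equals $\operatorname{Im}\varphi$ on the real line. These bounds give $\int|h(t)|\,|dt/t|\le K$ along every ray with $|\arg t|\le\alpha$.

For $z>0$, Fubini's theorem gives
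$$
Y(z):=\int_0^\infty\frac{h(t)}{1+z^2t^2}\frac{dt}t=\int_0^\infty e^{-s}f(z\sqrt{2s})\,ds,
$$
so $|Y(z)|\le\sup|f|$. Rotating the ray of integration continues $Y$ holomorphically to $|\arg z|<\pi/2+\alpha$. If $|\arg z|\le(\pi+\alpha)/2$, the ray can be chosen with $|\arg(z^2t^2)|\le\pi-\alpha$. Then $|1+z^2t^2|\ge\sin\alpha$, and $|Y(z)|\le K$.

The three lines theorem in $\log z$ now gives $|Y(\pm iy)|\le K(\sup|f|)^\vartheta$ for $y>0$, with $\vartheta=\alpha/(\pi+\alpha)$. The Sokhotski–Plemelj formula gives $Y(iy)-Y(-iy)=-i\pi h(1/y)$, which completes the proof. □

### D.2 Phase Obstruction

**Proposition D.2 (Cube-root barrier).** *There is $L<\infty$ with the following property. If $w\in\mathbb R^m$ is a filter with $p_2(w)\le\gamma$, and $\rho=(\gamma m^2)^{1/3}$, then for every $n\ge1$,*
$$
\sup_{t\in\mathbb R}|\operatorname{Im}\varphi(t)|>(2n)^{-L\rho}.
$$

*Proof.* Since $\gamma\ge1/m$, we have $\rho\ge1$. Suppose the conclusion fails. We derive a contradiction once $L$ exceeds an absolute constant, with every $K$ below independent of $L$.

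*Removing the width.* For $|t|\le\sqrt\rho$, (14) gives $|\sin\Phi(t)|\le e^{3\rho/2}(2n)^{-L\rho}<1/2$. Since $\Phi$ is continuous and vanishes at zero, $|\Phi|\le2|\sin\Phi|$ on this interval.

The polynomial $O(t)=(Q(t)-Q(-t))/(2i)$ equals $|Q|\sin\Delta$ on the real line. It satisfies $|O(t)|\le e^{4|t|^2}$ on $\mathbb C$, as does $Q$, because $1+3x^2+2x^3\le e^{4x^2}$ for $x\ge0$. With $T=\sqrt{\rho/n}$, the bound on $\Phi$ therefore gives
$$
|O(t)|\le e^{K\rho}(2n)^{-L\rho}\qquad(-T\le t\le T).
$$
Apply the three circles theorem to $O(T(z+z^{-1})/2)$ on $1\le|z|\le8\sqrt n$. The inner circle maps onto $[-T,T]$, and on the outer circle the function is at most $e^{100\rho}$. Each point of $[0,\sqrt\rho]$ has a preimage with $1\le|z|\le2\sqrt n$. There the inner circle has weight at least
$$
\frac{\log4}{\log(8\sqrt n)}\ge\frac{\log4}{3\log(2n)}.
$$
Thus $|O|\le e^{K\rho}4^{-L\rho/3}$ on $[0,\sqrt\rho]$. Using $|Q|\ge1$ and continuity again,
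$$
|\Delta(t)|\le e^{-L\rho/4}\qquad(0\le t\le\sqrt\rho). \tag{16}
$$

*Recovering the mean.* Let $\Theta(t)=\sum_j\arctan(u_jt)$ and $P=\Theta'(0)=p_1(u)\ge\gamma^{-1/2}$. Since $\Delta(t)=2\Theta(t)-\Theta(2t)$, telescoping gives
$$
Pt-\Theta(t)=\sum_{l\ge1}2^{l-1}\Delta(2^{-l}t).
$$
The geometric mean of (14) and (16) is $|\Delta(t)|\le\sqrt2\,e^{-L\rho/8}t^{3/2}$. Summing,
$$
|Pt-\Theta(t)|\le K\rho^{3/4}e^{-L\rho/8}\le e^{-L\rho/10}\qquad(0\le t\le\sqrt\rho). \tag{17}
$$

*Using the number of taps.* In the right half plane, $\Theta$ is holomorphic and $|\operatorname{Re}\Theta|<m\pi/2$. On the half disc $\operatorname{Re}z>0$, $|z|<5/4$, consider
$$
G(z)=\tan\frac{\Theta(2mz/P)}{2m}-\tan z.
$$
The first term has modulus below one. Hence $|G|\le5$ and $|G(1)|\ge\tan1-1>1/2$.

Put $x_0=1/(4\rho)$. For $0<z\le x_0$, we have $2mz/P\le m\sqrt\gamma/(2\rho)=\sqrt\rho/2$. Thus (17) gives $|G|\le e^{-L\rho/10}$ on the slit $(0,x_0]$.

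The function
$$
\omega(z)=\frac2\pi\operatorname{Re}\Big[\arcsin\frac{x_0}z-\frac23x_0z\Big]
$$
is bounded and harmonic on the slit half disc. It is at most one, and it vanishes on the imaginary diameter away from zero. On the circular arc, $|x_0/z|\le1/5$. Since $|\arcsin'|\le1.03$ on the disc of radius $1/5$, and $\operatorname{Re}\arcsin$ vanishes on the imaginary axis,
$$
\operatorname{Re}\arcsin(x_0/z)\le1.03\cdot\tfrac{16}{25}\,x_0\operatorname{Re}z\le\tfrac23\,x_0\operatorname{Re}z.
$$
So $\omega\le0$ on the arc. At the interior point $z=1$, we have $\omega(1)\ge2x_0/(3\pi)=1/(6\pi\rho)$.

The subharmonic function $\log(|G|/5)+L\rho\,\omega/10$ is bounded above, with nonpositive boundary values except possibly at the origin. The maximum principle gives
$$
\tfrac12<|G(1)|\le5e^{-L/(60\pi)},
$$
which is false for large $L$. □

## E Sharp Rates

### E.1 Independent Samples

**Theorem E.1 (Memory and width).** *The bounds (6), (7), and (8) hold in their stated ranges, for $R_n$ under every receiving rule and for $D_n$ under every monotone rule.*

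*Proof of (6).* Lemmas C.1 and C.2 give the lower bound, since $p_2(w)\ge1/m$. For the upper bound, apply Lemma A.1 and the first estimate in (9) with $u=(1,\dots,1)$, $S=mn$, and $s=3$.

*Proof of (7).* Equation (15), Lemma D.1, and Proposition D.2 give
$$
\mathcal D_n(w)\ge c\,(2n)^{-L\rho/\vartheta},\qquad\rho=(\gamma m^2)^{1/3}. \tag{18}
$$
This lower bound holds for every $\gamma\ge1/m$.

For the upper bound, let $r=\lfloor c_1\rho\rfloor$. If $r=0$, then $\rho<1/c_1$ and plain averaging suffices. Otherwise take $u$ from Proposition B.3 and $w=u/p_1(u)$, so that $p_2(w)\le\gamma$. Apply Lemma A.1 and the second estimate in (9), with $s=2r+3$, $nr\le S\le K_1nr$, and $\eta=\frac12n^{-1/4}$. This gives
$$
\mathcal D_n(w)\le K\big(r^{d+1}4^{-r}n^{1/4-r/2}+e^{-cr\sqrt n}\big)\le K(2n)^{-cr}.
$$
Since $r\ge c_1\rho/2$, the claim follows.

*Proof of (8).* Write $m_*=2r+1$ and $s=m_*+2$. Take the filter from Lemma B.2, and let $\gamma_m$ be its noise gain. After rescaling its largest tap to modulus one, we have $S\ge n$. Lemma A.1 and (9) then give the upper bound.

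For the lower bound, Lemma B.2 shows that $p_3,p_5,\dots,p_s$ have no common zero on the compact set $\{u\in\mathbb R^m:p_2(u)=1,\ p_1(u)\ge\gamma^{-1/2}\}$. Put $b_l=n^{1-l/2}p_l(u)$ and $\beta=\max_l|b_l|$, over odd $l$ with $3\le l\le s$. Uniformly on this set,
$$
c\,n^{-m_*/2}\le\beta\le n^{-1/2}.
$$
The Taylor coefficients $q_l=(-1)^{(l-1)/2}(2-2^l)/l$ of $q$ are nonzero for odd $l\ge3$. Uniformly for real $t$,
$$
\Phi(t)=\tfrac12\sum_lq_lb_lt^l+O\big(n^{-1-m_*/2}|t|^{s+2}\big).
$$

Suppose that $n^{m_*/2}\mathcal D_n(w^{(n)})\to0$ along a sequence of admissible filters with $n\to\infty$. Along a subsequence, $\Phi/\beta$ converges pointwise to a nonzero odd polynomial $H$, and it is dominated by $K(|t|^3+|t|^{s+2})$. Also $|\varphi(t)|\to e^{-3t^2/2}$. Dominated convergence gives
$$
\frac{f(\sigma)}\beta\longrightarrow-\int_0^\infty H(t)\,e^{-(3+\sigma^2)t^2/2}\,\frac{dt}t.
$$
The limit is a nonzero polynomial in $(3+\sigma^2)^{-1/2}$, so it is nonzero for some $\sigma>0$. This contradicts (15) and proves the bound for large $n$. The remaining widths are covered by (18). □

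### E.2 Trajectory Windows

A *schedule* of length $W$ is a filter together with lags $\tau_j\in[0,W]$. Its force is (3) with $X_j=X_{-\tau_j}$, taken from the stationary diffusion (1). In this subsection, $\mathcal D_n$ is defined using that force and landscapes with $k$ rows and $C\succeq I$.

**Theorem E.2 (Window length).** *If $k\ge15$, every nonnegative schedule satisfies*
$$
\mathcal D_n\ge c\,[n(1+W)]^{-1/2}.
$$
*For every $k$ and $0<\delta<1/2$, some signed schedule with $p_2\le1$ satisfies $\mathcal D_n\le\delta$ and*
$$
W\le K\Big(1+\frac{\log(1/\delta)}{\log(2n)}\Big)^{3/2}\log\frac{kn}\delta.
$$

*Proof.* For the lower bound, multiply the five amplitudes of Lemma C.2 by $\eta$, and pad the landscape with an identity block. Rotation invariance of (1) keeps the force constant in $y$. As $\eta\downarrow0$, the curvature tends to $I$, and the entries of $X$ become independent processes with lag covariance $\Gamma_{ij}=e^{-|\tau_i-\tau_j|}$.

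The filtered gradient divided by $\eta$ thus converges in law to that of the independent model, with the filter $\tilde w$ formed by the eigenvalues of $\Gamma^{1/2}\operatorname{diag}(w)\Gamma^{1/2}$. The limit has no atom at zero, so the force converges as well. The filter $\tilde w$ is nonnegative and sums to one. Grouping the lags into at most $1+W$ unit intervals and applying Cauchy–Schwarz gives
$$
p_2(\tilde w)=\sum_{i,j}w_iw_j\Gamma_{ij}^2\ge\frac{e^{-2}}{1+W}.
$$
Lemma C.2 now gives the lower bound.

For the upper bound, (7) with $\gamma=\varepsilon=1$ supplies a filter with independent-sample error at most $\delta/2$ and
$$
m\le K\big(1+\log(1/\delta)/\log(2n)\big)^{3/2}.
$$
Space its taps by $\tau\ge1$. By the Markov property, the relative entropy of the joint sample law with respect to the product of its marginals is
$$
-\frac{(m-1)n}2\log\det(I-e^{-2\tau C})\le mnk\,e^{-2\tau}.
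$$
Pinsker's inequality shows that the two forces differ by at most $2\|\psi\|_\infty\sqrt{mnk}\,e^{-\tau}$, uniformly in the landscape and in $y$. Taking $\tau=K\log(kn/\delta)$ makes this at most $\delta/2$, and $W\le m\tau$. □
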